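# Target Control of Directed Networks with Prescribed Weights: A Min–Max Theorem and a Deterministic Polynomial-Time Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Target control asks for few control sources that can steer a chosen set $S$ of nodes in a linear network. The maximum flow method of Li et al. covers $S$ by paths and cycles. This is sufficient for generic edge weights, but on $N$ nodes it can use $N/2$ sources where one is enough, and for prescribed weights it can use too few. We determine the exact minimum for every real weight matrix $A$, when each source may be attached to any nodes with freely chosen gains. It is the largest value of $\lceil(|S|-\operatorname{rank}Cp(A))/\deg p\rceil$ over nonconstant polynomials $p$, where $C$ selects the targets. For rational weights, a deterministic polynomial-time algorithm finds this minimum $M^*$, a certificate of optimality, and an optimal input matrix. That matrix has at most $|S|$ nonzero entries, all positive integers at most $\lceil |S|/M^*\rceil$. In discrete time it steers the targets in $\lceil |S|/M^*\rceil$ steps, the fewest possible with $M^*$ sources. The underlying min–max theorem also allows each source its own time horizon and its own region of access, provided that no edge leaves the region.

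## I. Introduction

Many biological, social and engineered networks are modelled by linear dynamics $\dot{\mathbf x}=A\mathbf x+B\mathbf u$. The $N\times N$ matrix $A$ holds the edge weights, and the $M$ columns of $B$ describe how the external control sources are attached. When all nodes must be controlled, the smallest possible $M$ is well understood. For generic weights it is given by a maximum matching [2], and for prescribed weights it is the largest geometric multiplicity of an eigenvalue of $A$ [3], [4]. Often only a subset $S$ of the nodes matters, and this leads to *target control*.

Gao et al. [5] treated trees with one source and gave a greedy method for general networks. Li et al. [1] covered $S$ by disjoint paths and cycles, minimized the number of paths by a maximum flow in time $O(|V|^{1/2}|E|)$, and identified the result with the minimum number of sources. Such a cover is sufficient for generic weights. It is not necessary, as can be seen from [5] and as is pointed out for cactus covers in [6]. For prescribed weights, such as a $0/1$ adjacency matrix, it is not sufficient either. Section IV shows that both gaps can be of order $N$.

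Later exact results for generic weights cover undirected networks [7] and generically diagonalizable networks [8]. For prescribed weights, there are eigenvalue tests for a given $B$ [9]. The closest design result is that of Han, Cheng and Zhang [10], who treat $S=V$. They find the minimum number of sources under a bound on the number of steps, and prove for generic weights that an optimal design with at most $N$ links exists. Their construction is not guaranteed to be that sparse, and no polynomial bound on its bit complexity is claimed.

In this paper we solve the allocation problem for every weight matrix and every target set. We prove that the minimum number of sources is

$$
M^*=\max_{\deg p\ge 1}\left\lceil\frac{|S|-\operatorname{rank}Cp(A)}{\deg p}\right\rceil , \tag{1}
$$

where $p$ ranges over monic real polynomials and $C$ selects the targets. Polynomials take the role that cuts have in flow theory. The proof is an augmentation procedure, which we call *common-divisor based source allocation* (CDSA). For rational weights it is deterministic and has polynomial bit complexity. It returns a design with $M^*$ sources, the shortest horizon possible for $M^*$ sources, at most $|S|$ links, and small integer gains. Thus the formulas of [3], [4], [10] for prescribed weights extend to all target sets, and the two guarantees missing from the construction in [10] are obtained. The algorithm is slower than the flow computation of [1].

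Two other lines of work are related. First, minimizing the number of actuated nodes is a different problem and is NP-hard [11], [12]. Second, choosing $B$ amounts to finding a matrix of maximum rank in a linear space of matrices. This is Edmonds' problem [13]. Random substitution solves it with high probability [14], but gives no proof that fewer sources fail, and no deterministic polynomial-time algorithm is known in general.

For spaces spanned by rank-one matrices there are a min–max theorem [15] and deterministic algorithms [16]. These apply to our space when $A$ is diagonalizable, but not in general. For a directed path with all nodes targeted and one source, the space consists of the triangular Toeplitz matrices, whose rank-one members span only a line. We borrow from Geelen's matrix completion algorithm [17] the idea of changing one entry at a time, with a second potential to guide the search when the rank stalls. Our second potential is built from greatest common divisors, and it needs no assumption on the Jordan form of $A$.

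## II. Target Control of Weighted Directed Networks

### A. Target controllability

Let $V=\{1,\dots,N\}$ and $E$ be the nodes and edges of the network. The entry $a_{vu}$ of $A\in\mathbb R^{N\times N}$ is the weight of the edge $u\to v$, and is zero if there is no such edge. Self-loops are allowed. Let $S\subseteq V$ have size $s\ge1$, and let $C$ consist of the rows of the identity matrix indexed by $S$. The system is

$$
\dot{\mathbf x}(t)=A\mathbf x(t)+B\mathbf u(t),\qquad \mathbf y(t)=C\mathbf x(t),
$$

with $B=[b_1,\dots,b_M]\in\mathbb R^{N\times M}$. As in [1], one source may drive several nodes. A nonzero entry of $B$ is a *link*, and its value is a *gain*.

The system is *target controllable* if

$$
\operatorname{rank}[CB,\ CAB,\ \dots,\ CA^{N-1}B]=s. \tag{2}
$$

We write $M^*$ for the least $M$ for which some $B$ satisfies (2). Theorems 1–3 use only the fact that $C$ has full row rank, so they also hold for such general outputs, with $C$ rational in Theorem 3.

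### B. Converting source allocation into a maximum rank problem

**Definition 1.** A set $U\subseteq V$ is *closed* if no edge leads from $U$ to $V\setminus U$. A *specification* of $M$ sources consists of closed sets $V_1,\dots,V_M$ and integer horizons $T_1,\dots,T_M\in\{1,\dots,N\}$. The matrix $B$ is *admissible* if each $b_i$ lies in the space $\mathbb R^{V_i}$ of vectors supported on $V_i$.

Closedness means that $A\mathbb R^{V_i}\subseteq\mathbb R^{V_i}$. For admissible $B$, put

$$
K(B)=\big[\,CA^jb_i\ :\ 1\le i\le M,\ 0\le j<T_i\,\big],\qquad r(B)=\operatorname{rank}K(B).
$$

For the discrete-time system $\mathbf x(t+1)=A\mathbf x(t)+B\mathbf u(t)$, the columns of $K(B)$ span the target states reachable from the origin when source $i$ acts during the last $T_i$ steps.

The *maximum rank problem* is to maximize $r(B)$ over admissible $B$. With $V_i=V$ and $T_i=N$ for all $i$, the maximum is $s$ exactly when $M\ge M^*$.

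## III. Transformation to a Minimum Cut Problem over Polynomials

Section III-A defines polynomial cuts. Section III-B shows that an input matrix either has a cut proving it optimal or can be improved in one entry. Section III-C states the algorithm, and Section III-D proves its optimality and bounds its complexity.

### A. Preliminaries and definitions

Let $\chi$ be the characteristic polynomial of $A$, and let $e_u$ be the $u$th unit vector.

*Signal space.* Let $F$ be the space of tuples $f=(f_1,\dots,f_M)$ of real polynomials in $x$ with $\deg f_i<T_i$. Identifying a tuple with its list of coefficients, we regard $K(B)$ as the linear map

$$
K(B)f=C\sum_{i=1}^M f_i(A)b_i .
$$

*Cut and capacity.* A *cut* is a tuple $\mathbf p=(p_1,\dots,p_M)$ of monic real polynomials, where the constant $1$ is allowed. Define

$$
F_{\mathbf p}=\{f\in F:\ p_i\mid f_i\text{ for all }i\},\qquad Z_{\mathbf p}=\sum_{i=1}^M Cp_i(A)\,\mathbb R^{V_i}.
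$$

The codimension of $F_{\mathbf p}$ in $F$ is $d(\mathbf p)=\sum_i\min\{T_i,\deg p_i\}$. The *capacity* of the cut is

$$
\operatorname{cap}(\mathbf p)=d(\mathbf p)+\dim Z_{\mathbf p}.
$$

*Cut of an input matrix.* For admissible $B$, let $p_i^B$ be the monic greatest common divisor of $\chi$ and the components $f_i$ of all $f\in\ker K(B)$. It is enough to let $f$ run over a basis of the kernel. Write $\mathbf p^B=(p_1^B,\dots,p_M^B)$ and $d(B)=d(\mathbf p^B)$. By construction,

$$
\ker K(B)\subseteq F_{\mathbf p^B}. \tag{3}
$$

*Augmenting position.* A position $(u,i)$ with $u\in V_i$ is *augmenting* for $B$ if

$$
Cf_i(A)e_u\notin K(B)F_{\mathbf p^B}\quad\text{for some }f\in\ker K(B). \tag{4}
$$

This too can be tested on a basis of the kernel.

*Improvement.* We say that $B'$ is *better* than $B$ if $r(B')>r(B)$, or if $r(B')=r(B)$ and $d(B')<d(B)$.

### B. From the maximum rank problem to the minimum cut problem

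**Lemma 1.** *For every admissible $B$ and every cut $\mathbf p$, we have $K(B)F_{\mathbf p}\subseteq Z_{\mathbf p}$ and $r(B)\le\operatorname{cap}(\mathbf p)$.*

*Proof.* If $f_i=p_ih_i$, then $Cf_i(A)b_i=Cp_i(A)h_i(A)b_i$. Since $V_i$ is closed, $h_i(A)b_i\in\mathbb R^{V_i}$. This gives the inclusion. The inequality follows because $F_{\mathbf p}$ has codimension $d(\mathbf p)$. $\square$

**Lemma 2.** *Every admissible $B$ satisfies $0\le d(B)\le r(B)$. If $B$ has no augmenting position, then $r(B)=\operatorname{cap}(\mathbf p^B)$.*

*Proof.* Write $\mathbf p=\mathbf p^B$. By (3), the map $K(B)$ and its restriction to $F_{\mathbf p}$ have the same kernel. Hence

$$
r(B)=d(B)+\dim K(B)F_{\mathbf p}, \tag{5}
$$

which proves the first claim.

Let $f^1,\dots,f^k$ be a basis of $\ker K(B)$, and fix $i$. Bézout's identity gives polynomials $h_0,\dots,h_k$ with $p_i=h_0\chi+\sum_{l=1}^k f_i^lh_l$. Since $\chi(A)=0$, every $v\in\mathbb R^{V_i}$ satisfies

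$$
Cp_i(A)v=\sum_{l=1}^k Cf_i^l(A)\,h_l(A)v,\qquad h_l(A)v\in\mathbb R^{V_i}.
$$

So $Z_{\mathbf p}$ lies in the span of the vectors $Cf_i^l(A)e_u$ with $u\in V_i$. If no position is augmenting, all these vectors lie in $K(B)F_{\mathbf p}$. Together with Lemma 1 this gives $Z_{\mathbf p}=K(B)F_{\mathbf p}$, and (5) becomes $r(B)=\operatorname{cap}(\mathbf p)$. $\square$

The next lemma is the main step.

**Lemma 3.** *Let $(u,i)$ be augmenting for $B$, and let $\Delta$ have entry $1$ in position $(u,i)$ and zeros elsewhere. Then $B_t=B+t\Delta$ is better than $B$ for all but at most $(MN+2)T_i$ real values of $t$.*

*Proof.* Write $r=r(B)$, $\mathbf p=\mathbf p^B$ and $K_t=K(B_t)=K(B)+tK(\Delta)$. Only the $T_i$ columns of source $i$ depend on $t$. Every minor of $K_t$ is therefore a polynomial in $t$ of degree at most $T_i$.

If some minor of order $r+1$ is not identically zero, then $r(B_t)>r$ for all but at most $T_i$ values of $t$, and we are done. Assume from now on that all minors of order $r+1$ vanish identically. We proceed in three steps.

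*1) The kernel has a basis that is polynomial in $t$.* Choose $r$ rows $I$ and $r$ columns $J$ such that $\delta(t)=\det K_t[I,J]$ satisfies $\delta(0)\ne0$. For $r=0$ take $\delta=1$. For each column $l\notin J$, define $g^l(t)\in F$ to have coordinate $\delta(t)$ at $l$, coordinates

$$
-\operatorname{adj}(K_t[I,J])\,K_t[I,l]
$$

on $J$, and zeros elsewhere. By Cramer's rule, its nonzero coordinates are minors of $K_t$ up to sign, so they have degree at most $T_i$ in $t$.

The coordinates of $K_tg^l(t)$ in the rows $I$ are zero. The others are, up to sign, minors of order $r+1$. Thus $K_tg^l(t)=0$ for every $t$. Whenever $\delta(t)\ne0$, we have $r(B_t)=r$, and the vectors $g^l(t)$ form a basis of $\ker K_t$. We discard the at most $T_i$ roots of $\delta$.

*2) The common divisors do not grow.* Fix a source $j$ and a complex root $\lambda$ of $\chi$. Let $a\ge0$ be the multiplicity of $\lambda$ in $p_j$. We claim that $\lambda$ has multiplicity at most $a$ in $p_j^{B_t}$, except for at most $T_i$ values of $t$.

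If $a$ equals the multiplicity of $\lambda$ in $\chi$, this holds because $p_j^{B_t}\mid\chi$. Otherwise, by the definition of $p_j$, some component $g_j^l(0)$ vanishes at $x=\lambda$ to order exactly $a$. Consider the $a$th derivative of $g_j^l(t)$ with respect to $x$, evaluated at $x=\lambda$. It is a polynomial in $t$ of degree at most $T_i$, and it is nonzero at $t=0$. Away from its roots, $g_j^l(t)$ vanishes at $\lambda$ to order at most $a$. Since $p_j^{B_t}$ divides $g_j^l(t)$, the claim follows.

There are at most $MN$ pairs $(j,\lambda)$, and every root of $p_j^{B_t}$ is a root of $\chi$. After discarding at most $MNT_i$ further values of $t$, we have $p_j^{B_t}\mid p_j$ for all $j$. Hence

$$
F_{\mathbf p}\subseteq F_{\mathbf p^{B_t}}. \tag{6}
$$

*3) The inclusion is strict.* Take $f\in\ker K_0$ as in (4), and write it as a linear combination of the $g^l(0)$. Let $g(t)$ be the same combination of the $g^l(t)$. Differentiating $K_tg(t)=0$ with respect to $t$ at $t=0$ gives

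$$
K_0\,\dot g(0)=-K(\Delta)f=-Cf_i(A)e_u\notin K_0F_{\mathbf p}.
$$

Therefore $\dot g(0)\notin F_{\mathbf p}$. Choose a linear functional $\psi$ on $F$ that vanishes on $F_{\mathbf p}$ but not at $\dot g(0)$. Then $\psi(g(t))$ is a nonzero polynomial of degree at most $T_i$, and we discard its roots.

For every remaining $t$, the vector $g(t)$ lies outside $F_{\mathbf p}$. By (3) it lies in $F_{\mathbf p^{B_t}}$. So (6) is strict, which means that $d(B_t)<d(B)$, while $r(B_t)=r$. In total we discarded at most $T_i+MNT_i+T_i$ values. $\square$

The last lemma removes superfluous links. A nonzero polynomial of degree $r$ has a monomial in at most $r$ variables, and this observation gives the sparsity bound in [10]. We need a version that does not require finding a monomial.

**Lemma 4.** *Let $D$ be a real homogeneous polynomial of degree $r$ in variables $X_e$, of degree at most $\tau_e$ in $X_e$, and suppose that $D(B)\ne0$. Let $m(X)$ be the order of vanishing of $\varepsilon\mapsto D(X+\varepsilon B)$ at $\varepsilon=0$. Then $m(0)=r$. If $1\le m(X)<\infty$, then $m$ can be decreased by resetting one coordinate $X_e$ to a value in $\{0,1,\dots,\tau_e\}$.*

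*Proof.* The first claim follows from $D(\varepsilon B)=\varepsilon^rD(B)$.

Let $\partial=\sum_eB_e\,\partial/\partial X_e$. Then $m(X)$ is the least $k$ with $(\partial^kD)(X)\ne0$. Put $m=m(X)$ and $G=\partial^{m-1}D$. Since $(\partial G)(X)\ne0$, some $e$ has $(\partial G/\partial X_e)(X)\ne0$. With the other coordinates fixed, $G$ is thus a nonzero polynomial in $X_e$ of degree at most $\tau_e$. It is nonzero at one of $0,\dots,\tau_e$, and the resulting point $X'$ has $m(X')\le m-1$. $\square$

### C. Common-divisor based source allocation (CDSA) algorithm

The input is $A$, $C$ and a specification of $M$ sources.

**Step 1.** Compute $\chi$, and set $B\leftarrow0$.

**Step 2.** Compute a basis of $\ker K(B)$, the cut $\mathbf p^B$ and the space $K(B)F_{\mathbf p^B}$. If no position is augmenting, go to Step 4.

**Step 3.** Take an augmenting position $(u,i)$. Try the values $0,1,\dots,(MN+2)T_i$ in that entry, and keep the first that gives a better matrix. Return to Step 2.

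**Step 4.** Record $\mathbf p=\mathbf p^B$. Choose a minor $D$ of order $r(B)$ of the matrix $K(\cdot)$ with $D(B)\ne0$, and regard it as a polynomial in the admissible entries. Set $X\leftarrow0$.

**Step 5.** While $m(X)>0$, with $m$ as in Lemma 4, try each admissible position $(u,i)$ and each value in $\{0,\dots,T_i\}$. Make the first change of $X$ that decreases $m(X)$.

**Step 6.** Return the input matrix $X$ and the cut $\mathbf p$.

The algorithm computes no eigenvalues and factors no polynomials.

### D. Equivalence of the maximum rank problem and the minimum cut problem

**Theorem 1.** *For every real $A$ and every specification with closed regions $V_i$ and horizons $T_i$,*

$$
\max_{B\text{ admissible}}\operatorname{rank}K(B)=\min_{\mathbf p}\left\{\sum_{i=1}^M\min\{T_i,\deg p_i\}+\dim\sum_{i=1}^M Cp_i(A)\mathbb R^{V_i}\right\}.
$$

*CDSA returns a maximizer and a minimizer. If the common value is $\rho$, the maximizer has at most $\rho$ links, and the gains of source $i$ lie in $\{1,\dots,T_i\}$.*

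*Proof.* Step 3 tries $(MN+2)T_i+1$ distinct values, so it succeeds by Lemma 3. By Lemma 2, the pair $(r(B),d(B))$ satisfies $0\le d\le r\le s$. There are $(s+1)(s+2)/2$ such pairs, and none is visited twice. Hence Step 3 is executed at most $s(s+3)/2$ times.

On reaching Step 4 we have $r(B)=\operatorname{cap}(\mathbf p)$ by Lemma 2. By Lemma 1, both $B$ and $\mathbf p$ are optimal, which proves the equality.

The minor $D$ is homogeneous of degree $\rho$, and has degree at most $T_i$ in each entry of column $i$. By Lemma 4, Step 5 ends after at most $\rho$ changes, each to one entry. At that point $D(X)\ne0$, so $r(X)=\rho$. $\square$

**Theorem 2.** *Let $A$ be any real matrix, and let every source have access to all nodes.*

*a) The minimum number of sources for target controllability is given by (1).*

*b) For $1\le T\le N$, the minimum number of sources for which $[CB,\dots,CA^{T-1}B]$ can have rank $s$ is $\max\{M^*,\lceil s/T\rceil\}$. In particular, the shortest horizon achievable with $M^*$ sources is $\lceil s/M^*\rceil$.*

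*Proof.* Take $V_i=V$ and $T_i=T$, and let $\rho(M,T)$ be the maximum rank. Given a cut, let $p$ be the greatest common divisor of $p_1,\dots,p_M$. By Bézout's identity, $Z_{\mathbf p}$ is the image of $Cp(A)$. Replacing every $p_i$ by $p$ therefore does not increase the capacity, and Theorem 1 gives

$$
\rho(M,T)=\min_p\big\{M\min\{T,\deg p\}+\operatorname{rank}Cp(A)\big\}.
$$

Every $p$ of degree at least $T$ contributes at least $MT$, and $p=\chi$ contributes exactly $MT$. Thus

$$
\rho(M,T)=\min\Big\{MT,\ \min_p\big(M\deg p+\operatorname{rank}Cp(A)\big)\Big\}. \tag{7}
$$

The polynomial $p=1$ contributes $s$. So $\rho(M,T)=s$ if and only if $MT\ge s$ and

$$
M\deg p\ge s-\operatorname{rank}Cp(A)\quad\text{for every nonconstant }p.
$$

For $T=N$, the condition $MT\ge s$ holds for all $M\ge1$. The right side of (1) is at least $1$, as $p=\chi$ shows. This proves a), and b) follows from the same two conditions. $\square$

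The numerator in (1) counts the independent combinations of target states that satisfy the differential equation $p(d/dt)z=0$ along every uncontrolled trajectory. One source can account for at most $\deg p$ of them. Theorem 2 says that there is no other obstruction.

**Theorem 3.** *For rational $A$, CDSA is deterministic and runs in time polynomial in the bit length of its input. Consequently, given $A$ and $S$, one can compute in deterministic polynomial time:*

*a) the number $M^*$;*

*b) a matrix $B$ with $M^*$ columns, at most $s$ links and gains in $\{1,\dots,T^*\}$, such that $[CB,\dots,CA^{T^*-1}B]$ has rank $s$, where $T^*=\lceil s/M^*\rceil$;*

*c) a monic rational polynomial $p$ with $(M^*-1)\deg p+\operatorname{rank}Cp(A)<s$, which certifies that fewer sources cannot suffice.*

*Proof.* Step 3 is executed $O(s^2)$ times, and tries $O(MN^2)$ values each time. Step 5 makes at most $s$ changes, with $O(MN^2)$ trials for each.

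Every input matrix tried has integer entries between $0$ and $(MN+2)N$. All other quantities are recomputed from these matrices and from $A$ and $C$, so bit lengths do not accumulate between rounds. The computations needed are matrix powers up to $N$, determinants, kernels, the characteristic polynomial, and greatest common divisors in $\mathbb Q[x]$. Each has polynomial bit complexity [13], [18]. A divisor of several polynomials is computed starting from $\chi$, so each intermediate result is a monic divisor of $\chi$ and has polynomial size by Mignotte's bound [18]. The number $m(X)$ is found by interpolating $D(X+\varepsilon B)$ from at most $s+1$ determinants. This proves the first claim.

Now run CDSA for $M=1,2,\dots$ with $V_i=V$ and $T_i=\lceil s/M\rceil$, and stop when the rank is $s$. By Theorem 2 this happens at $M=M^*\le s$. Theorem 1 then gives b).

If $M^*=1$, take $p=\chi$ in c). Otherwise consider the run with $M=M^*-1$ and $T=\lceil s/M\rceil$, and let $p$ be the greatest common divisor of its cut. Then

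$$
M\min\{T,\deg p\}+\operatorname{rank}Cp(A)<s\le MT .
$$

This forces $\deg p<T$, and c) follows. $\square$

The algorithm also handles the choice of targets under a budget, and designs that must work under several operating conditions.

**Corollary 1.** *Given a rational $A$, a number $M$ and nonnegative rational values on the nodes, a target set of maximum total value that is controllable by $M$ sources can be found in deterministic polynomial time.*

*Proof.* Let $X$ be an $N\times M$ matrix of indeterminates. A set is controllable by $M$ sources exactly when the corresponding rows of $[X,AX,\dots,A^{N-1}X]$ are independent over $\mathbb R(X)$. These sets form a matroid. The greedy algorithm is therefore optimal, and Theorem 3 supplies its independence test. $\square$

**Corollary 2.** *Let $(A_1,S_1),\dots,(A_q,S_q)$ be rational instances on the same nodes, with minima $M_1^*,\dots,M_q^*$. One input matrix with $\max_lM_l^*$ columns and at most $\sum_l|S_l|$ links makes all of them target controllable. It can be found in deterministic polynomial time.*

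*Proof.* Solve each instance, and pad its solution $B_l$ with zero columns to the common width. Let $D_l$ be a minor of order $|S_l|$ of the matrix in (2) for instance $l$, with $D_l(B_l)\ne0$. Interpolate a polynomial matrix $B(t)$ of degree less than $q$ with $B(l)=B_l$.

For $D=\prod_lD_l$, the polynomial $D(B(t))$ is nonzero and has degree less than $q\sum_l|S_l|$. Find an integer at which it does not vanish by trying that many values. Then apply Lemma 4 to $D$ repeatedly, starting from $X=0$, with $\tau_e=\sum_l|S_l|$. $\square$

For example, the list may consist of a network together with all its single-edge failures.

## IV. Illustrative Results

### A. The algorithm on a small network

Take three nodes, a self-loop at node $3$, and an edge $3\to1$, with both weights equal to $1$. Let $S=\{1,2\}$. Neither target has an outgoing edge, so the method of [1] allocates two sources. For one source with horizon $2$ and gains $b=(\beta_1,\beta_2,\beta_3)$, we have

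$$
\chi=x^2(x-1),\qquad K(b)=\begin{pmatrix}\beta_1&\beta_3\\ \beta_2&0\end{pmatrix}.
$$

One run of CDSA is as follows.

1. At $b=0$, node $1$ is augmenting. We move to $b=(1,0,0)$. The kernel is spanned by $x$, and $(r,d)=(1,1)$. No change of a single entry can now raise the rank.
2. Node $3$ is augmenting. With gain $\beta_3$, the kernel is spanned by $x-\beta_3$. The values $0$ and $1$ are roots of $\chi$ and bring no improvement. The value $2$ gives $(r,d)=(1,0)$.
3. Node $2$ is now augmenting, and $b=(1,1,2)$ gives rank $2$.
4. Step 5, applied to $D=-\beta_2\beta_3$, returns $(0,1,1)$.

So one source with two links controls both targets.

### B. Comparison with path covers and eigenvalue counts

*Path covers can be too large.* Take a directed path $u_1\to\dots\to u_n$, and attach a target $w_j$ by an edge $u_j\to w_j$ for each $j$. The targets have no outgoing edges, so every cover has at least $n=N/2$ paths. For $b=e_{u_1}$ and any nonzero weights, $CA^jb$ is a nonzero multiple of the $j$th unit vector for $1\le j\le n$. Hence $M^*=1$, in agreement with [5].

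*Path covers can be too small.* Take $n$ disjoint directed cycles of length $\ell\ge2$ with unit weights, and one target on each. The cycles cover $S$, so the method of [1] allocates one source.

If $\deg p<\ell$, the rows of $Cp(A)$ are nonzero and have disjoint supports, so the rank is $n$. For $p=x^\ell-1$ the rank is $0$. Formula (1) gives $M^*=\lceil n/\ell\rceil$. Thus (1) cannot be restricted to single eigenvalues, or to polynomials of any fixed degree.

*Control of all nodes.* Let $S=V$, and let $\mu$ be the largest geometric multiplicity of an eigenvalue of $A$. Factoring $p$ over $\mathbb C$ shows that $\dim\ker p(A)\le\mu\deg p$. Equality holds for the real minimal polynomial of an eigenvalue of geometric multiplicity $\mu$. So Theorem 2 reduces to $M^*=\mu$, as in [3], [4], and to $\max\{\mu,\lceil N/T\rceil\}$ for horizon $T$, as in [10].

*Generic weights.* Let $M_0$ be the least value of $M^*$ over all weightings of a given graph. By Theorem 2, some weighting and some $B$ with $M_0$ columns give a nonzero minor of order $s$ in $[CB,\dots,CA^{s-1}B]$. This minor has degree less than $s^2$ in the weights. So $M^*=M_0$ for almost all weights.

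If the weights are drawn independently and uniformly from $\{1,\dots,L\}$, the algorithm of Theorem 3 returns $M_0$ with probability at least $1-s^2/L$, by [14]. The matrix it returns works for almost all weights. This use of the algorithm is randomized, because the weights are sampled.

## V. Discussions and Conclusion

We have determined the minimum number of sources for target control of any network with prescribed real weights. For rational weights, an optimal sparse design and a proof of its optimality can be computed in deterministic polynomial time.

The bound of $s$ links cannot be lowered in general, since a diagonal $A$ needs a link at every target. We do not minimize the number of links for each instance, which is NP-hard already for one source and $S=V$ [11]. The results concern exact ranks and do not bound the control energy.

Dropping the assumption that the regions of access are closed would require solving Edmonds' problem in general. Given $s\times n$ matrices $H_1,\dots,H_s$, take layers $L_1,\dots,L_s$ of $n$ nodes each, and $s$ further nodes as targets. Join $L_j$ to $L_{j+1}$ by the identity matrix and to the targets by $H_j$. For a source confined to $L_1$ with gains $z$, the vectors $CA^jb$ are $H_jz$ for $1\le j\le s$ and zero otherwise. So one such source suffices exactly when $\det[H_1z,\dots,H_sz]$ is not the zero polynomial.

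We have not tried to optimize the running time of CDSA. It remains open whether its augmentations can be grouped into phases, as in fast maximum flow algorithms.

## References

[1] G. Li, X. Chen, P. Tang, G. Xiao, C. Wen and L. Shi, "Target control of directed networks based on network flow problems," arXiv:1811.12024, 2018.

[2] Y.-Y. Liu, J.-J. Slotine and A.-L. Barabási, "Controllability of complex networks," *Nature*, vol. 473, 2011.

[3] Z. Yuan, C. Zhao, Z. Di, W.-X. Wang and Y.-C. Lai, "Exact controllability of complex networks," *Nature Communications*, vol. 4, 2013.

[4] T. Zhou, "Minimal inputs/outputs for a networked system," arXiv:1610.00063, 2016.

[5] J. Gao, Y.-Y. Liu, R. M. D'Souza and A.-L. Barabási, "Target control of complex networks," *Nature Communications*, vol. 5, 2014.

[6] C. Commault, J. van der Woude and P. Frasca, "Functional target controllability of networks: structural properties and efficient algorithms," arXiv:1903.07267, 2019.

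[7] J. Li, X. Chen, S. Pequito, G. J. Pappas and V. M. Preciado, "Structural target controllability of undirected networks," arXiv:1809.06773, 2018.

[8] Y. Zhang, T. Fernando and M. Darouach, "Generic diagonalizability, structural functional observability and output controllability," *Automatica*, vol. 176, 2025.

[9] A. N. Montanari, C. Duan and A. E. Motter, "On the Popov–Belevitch–Hautus tests for functional observability and output controllability," arXiv:2402.03245, 2024.

[10] Y. Han, R. Cheng and Y. Zhang, "Minimum input design with a prescribed structural controllability index," arXiv:2612.34159, 2026.

[11] A. Olshevsky, "Minimal controllability problems," *IEEE Transactions on Control of Network Systems*, vol. 1, 2014.

[12] E. Czeizler, K.-C. Wu, C. Gratie, K. Kanhaiya and I. Petre, "Structural target controllability of linear networks," *IEEE/ACM Transactions on Computational Biology and Bioinformatics*, vol. 15, 2018.

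[13] J. Edmonds, "Systems of distinct representatives and linear algebra," *Journal of Research of the National Bureau of Standards*, vol. 71B, 1967.

[14] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *Journal of the ACM*, vol. 27, 1980.

[15] L. Lovász, "Singular spaces of matrices and their application in combinatorics," *Boletim da Sociedade Brasileira de Matemática*, vol. 20, 1989.

[16] G. Ivanyos, M. Karpinski, Y. Qiao and M. Santha, "Generalized Wong sequences and their applications to Edmonds' problems," *Journal of Computer and System Sciences*, vol. 81, 2015.

[17] J. F. Geelen, "Maximum rank matrix completion," *Linear Algebra and its Applications*, vol. 288, 1999.

[18] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, 3rd ed., Cambridge University Press, 2013.
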